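# Error-free chronologies of a random recursive tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given only the shape of a random recursive tree on $n$ vertices, how many vertices can be listed in exactly their order of arrival? A path leaving the root gives a list whose length is of order $\log n$. We show that the answer is $(1+o(1))\kappa_n$, where $\kappa_n=\log^2 n/(2\log\log n)$. The constant is the same for uniform attachment and for every affine preferential attachment rule. The threshold is attained by a subsequence of the Jordan ordering that can be found in linear time. For all lengths $k$ from $(1+\delta)\kappa_n$ to $n$, we also determine the optimal probability of success on the logarithmic scale: it is the probability that a Poisson variable of mean $\kappa_n$ is at least $k$.

## 1 Introduction

Random recursive trees are simple models of networks that grow one vertex at a time, such as the tree of transmissions in an epidemic. Network archaeology [13] asks what the final state of such a network reveals about its past. Briend, Giraud, Lugosi and Sulem [4] studied how to estimate the order of arrival of all the vertices, and judged an estimator by a weighted sum of its errors. Errors are unavoidable in that problem. In this paper we ask how much of the history can be recovered with *no* error, when the statistician may choose which vertices to order.

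The trees are grown as follows. Fix $\gamma\in[0,1)$, and give a vertex of degree $d$ the weight $1+\gamma(d-2)$. The second vertex is joined to the first. Each later vertex is joined to an existing one, chosen with probability proportional to its weight. For $\gamma=0$ this is the uniform random recursive tree (URRT), and for $\gamma=1/2$ it is the linear preferential attachment (PA) tree. The range $0<\gamma<1$ covers all attachment rules proportional to $d+\beta$ with $\beta>-1$.

We observe the tree $T$ on $n$ vertices, with uniformly random labels. This is equivalent to restricting attention to the label invariant procedures of [4]. The arrival time, or *rank*, $\sigma(v)$ of a vertex $v$ is not observed.

A *chronology of length $k$* is a list $(v_1,\dots,v_k)$ of distinct vertices, computed from $T$, possibly with independent randomization. It is *correct* if $\sigma(v_1)<\dots<\sigma(v_k)$. We study

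$$p_n^*(k)=\max\ \mathbb P\{\sigma(v_1)<\dots<\sigma(v_k)\},$$

where the maximum is over all chronologies of length $k$. This quantity is non-increasing in $k$.

Even when the root is known, the only lists that are certain to be correct lie along a path leaving the root. Their length is at most the height of the tree. The height is of order $\log n$, with a constant that depends on the model [8, 14]. It turns out that a vanishing probability of error allows much longer lists. Define

$$\kappa_n=\frac{\log^2 n}{2\log\log n},\qquad h(x)=x\log x-x+1 .$$

The table summarizes our results (Corollaries 9 and 12). They hold for every fixed $\gamma\in[0,1)$ and $\delta>0$.

| Length | $p_n^*(k)$ |
|---|---|
| $k\le(1-\delta)\kappa_n$ | $1-o(1)$ |
| $k\sim x\kappa_n$, with $x>1$ | $\exp(-(h(x)+o(1))\kappa_n)$ |
| $\kappa_n\ll k\le n$ | $(\kappa_n/k)^{(1+o(1))k}$ |

Our procedure is based on the *Jordan centrality* $\psi_T(v)$, the size of the largest component of $T-v$. The *Jordan ordering* of [4] sorts the vertices by increasing $\psi_T$. We identify $(1-\delta)\kappa_n$ vertices on which, with high probability, this ordering makes no mistake.

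The idea is to use long paths along which the subtree size hardly changes. The arrival time of a vertex near the end of such a path is a sum of many comparable independent terms, so it is concentrated given the tree. Around time $m$ there are such paths of length about $\log m/\log\log m$. Their ends can be put in order even when they lie in different branches.

For the converse, we remove the vertices from the youngest to the oldest, and try to guess each one before it is removed. A correct chronology of length $k$ yields $k$ correct guesses. In a tree of size $m$, the best probability of naming the youngest vertex is asymptotic to $\log m/(m\log\log m)$ (Appendix A.2). The sum of these probabilities is asymptotic to $\kappa_n$.

After reviewing related work and fixing notation, we treat the URRT in Section 2 and preferential attachment in Section 3. The Appendix contains two remarks and the proofs of three lemmas.

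### 1.1 Related work

The best understood problem in network archaeology is root finding. Bubeck, Devroye and Lugosi [5] constructed confidence sets for the root whose size does not depend on $n$. Addario-Berry et al. [1] sharpened their bounds for the URRT.

For the whole history, the Jordan ordering has a risk of optimal order for a range of weights [4]. Bäumler, Briend and Jorritsma [2] obtained pointwise tail bounds in the URRT, and an ordering whose risk has optimal order for all the power weights of [4]. They also showed that every estimator misses the rank of the $i$-th vertex by at least $i/56$, with probability at least $1/224$. This does not conflict with our results, because the vertices we list are atypical and are selected after seeing the tree.

The closest work is that of Magner, Sreedharan, Grama and Szpankowski [12, 15]. They show that the full order cannot be recovered in preferential attachment graphs, and propose to output a partial order instead. They study the trade-off between the fraction of pairs that are compared and the fraction of comparisons that are right. We require instead a total order on a subset, with all comparisons right simultaneously. To our knowledge, the largest possible size of such a subset has not been studied. The extreme case $k=n$ amounts to counting the histories of a tree; see Timár et al. [16].

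We use several known ideas. The conditional law of the history, and the sequential rule for sampling it, appear in Cantwell, St-Onge and Young [6] and in Crane and Xu [7]. Lemma 4 is that rule in continuous time. The comparison between rooting at the first vertex and at a centroid follows [4]. The guessing game resembles card guessing with feedback, studied by Diaconis and Graham [9].

### 1.2 Notation

Let $\tau=\sigma^{-1}$, and let $\rho=\tau(1)$ be the root. Let $c$ be a *centroid*, that is, a minimizer of $\psi_T$, chosen as a function of $T$. It satisfies $\psi_T(c)\le n/2$. We write $(T,u)$ for $T$ rooted at $u$.

In a rooted forest $F$, we write $u\prec v$ if $u$ is a strict ancestor of $v$, and $u\preceq v$ if equality is allowed. Let $s_F(u)=|\{v:u\preceq v\}|$, and abbreviate $s=s_{(T,\rho)}$. An ordering of $F$ is *increasing* if every vertex comes after its ancestors. An ordering of $T$ is *recursive* if it is increasing for some choice of root. We denote by $F_{a,b}$ the forest induced by the vertices with rank in $(a,b]$, each component being rooted at its oldest vertex.

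We use two standard facts.

- **(F1)** Given $T$, the ordering $\sigma$ is uniform among the recursive orderings of $T$ [7]. This is immediate for the URRT, and is checked for all $\gamma$ in Section 3.
- **(F2)** A rooted forest $F$ on $N$ vertices has $N!/\prod_u s_F(u)$ increasing orderings [11, §5.1.4, Exercise 20].

Limits are taken as $n\to\infty$. The positive constants $c_1,c_2,\dots$ may depend on the fixed parameters, but not on $n$. A Poisson variable of mean $\lambda$ is denoted by $\mathrm{Poi}(\lambda)$.

## 2 The uniform attachment model

In this section $\gamma=0$. We first bound the performance of every chronology, and then construct chronologies that match the bound.

### 2.1 A lower bound for the probability of error

**Theorem 1.** *In the URRT model, for every $\delta>0$, uniformly over $(1+\delta)\kappa_n\le k\le n$,*

$$p_n^*(k)\le\exp\big(-(1-o(1))\,\kappa_n\,h(k/\kappa_n)\big).$$

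The proof needs two lemmas on forests. For a childless vertex $v$ of a rooted forest $F$, let

$$W_F(v)=\prod_{u\prec v}\frac{s_F(u)}{s_F(u)-1}.$$

Given an integer $w\ge1$, call a component *tall* if it has a vertex at distance $w$ from its root. Define

$$\Phi_w(F)=\prod_{C\text{ tall}}\ \prod_{u\in C}\max\Big(1,\frac{s_F(u)}{w}\Big).$$

**Lemma 2.** *Let $F$ be a rooted forest on $N$ vertices.*

*(a) In a uniform increasing ordering of $F$, a childless vertex $v$ comes last with probability $W_F(v)/N$.*

*(b) Let $y_1,\dots,y_N$ be any increasing ordering, and let $F_i$ be the forest induced by $y_1,\dots,y_i$. Then*

$$\prod_{i=1}^N\max\Big(1,\frac{W_{F_i}(y_i)}{w}\Big)\le\Phi_w(F).$$

*Proof.* For (a), apply (F2) to $F-v$ and to $F$, and take the ratio.

For (b), note that the strict ancestors of $y_i$ have distinct subtree sizes in $F_i$, all at least $2$. If the component of $y_i$ in $F$ is not tall, there are at most $w-1$ such ancestors. In that case $W_{F_i}(y_i)\le\prod_{l=2}^w l/(l-1)=w$.

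In a tall component, the ancestors of size at most $w$ likewise contribute a factor of at most $w$. Hence

$$\max\Big(1,\frac{W_{F_i}(y_i)}{w}\Big)\le\prod_{u\prec y_i:\ s_{F_i}(u)>w}\frac{s_{F_i}(u)}{s_{F_i}(u)-1}.$$

Multiply these bounds over $i$. As the strict descendants of a vertex $u$ arrive, $s_{F_i}(u)$ takes each of the values $2,\dots,s_F(u)$ once. The factors belonging to $u$ therefore telescope to $\max(1,s_F(u)/w)$. ∎

**Lemma 3.** *For disjoint intervals $(a,b]$ with $a\ge4$, the shapes of the rooted forests $F_{a,b}$ are independent. Moreover, for every $R>1$ there is a constant $K$ such that, whenever $4\le a<b\le Ra$ and $w\ge K$,*

$$\mathbb E\,\Phi_w(F_{a,b})\le\exp\big(bK^w/w!\big).$$

The proof is given in Appendix A.3.

*Proof of Theorem 1.* Fix a chronology $(v_1,\dots,v_k)$. For each time $m$, let $\hat v_m$ be the last entry of the list among those of rank at most $m$, if there is one. Call $m$ a *hit* if $\tau(m)=\hat v_m$. If the chronology is correct, then $\sigma(v_1),\dots,\sigma(v_k)$ are all hits.

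*Step 1: blocks.* Fix an integer $\Delta\ge2$. For an offset $r\in\{2,\dots,\Delta+1\}$, set

$$a_j=2^{r+j\Delta},\qquad b_j=\min(2^\Delta a_j,n),$$

for those $j\ge0$ with $a_j<n$. Call $m$ *active* if $2a_j<m\le b_j$ for some $j$. Every $m\in(2^{\Delta+1},n]$ is active for all offsets but one. So if the chronology is correct, then for some offset the number $H$ of active hits is at least

$$k'=(1-1/\Delta)(k-2^{\Delta+1}).$$

From now on the offset is fixed, and we bound $\mathbb P\{H\ge k'\}$. Let

$$w_j=\Big\lceil\frac{\log b_j+\Delta^{-1}\log n}{\log\log n}\Big\rceil,\qquad \Lambda=\sum_jw_j\log\frac{b_j}{a_j},\qquad \Phi=\prod_j\Phi_{w_j}(F_{a_j,b_j}).$$

A Riemann sum gives $\Lambda=(1+2/\Delta+o(1))\kappa_n$. Since $\log w_j\sim\log\log n$ uniformly in $j$, we have $b_jK^{w_j}/w_j!\le n^{-1/\Delta+o(1)}$. There are $O(\log n)$ blocks, so Lemma 3 gives $\mathbb E\Phi\le2$ for large $n$.

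*Step 2: the probability of a hit.* Let $\mathcal G_m$ be the $\sigma$-field generated by $T$, the randomization of the chronology, the vertex sets of all the forests $F_{a_j,b_j}$, and $\tau(m+1),\dots,\tau(n)$. It grows as $m$ decreases.

The root of a component of $F_{a_j,b_j}$ is its only vertex adjacent to a vertex of rank at most $a_j$. Hence these rooted forests, and $\Phi$, are $\mathcal G_n$-measurable. By (F1), given $\mathcal G_n$, their orderings are independent uniform increasing orderings.

Let $m\in(a_j,b_j]$. Both $\hat v_m$ and $F_{a_j,m}$ are $\mathcal G_m$-measurable. Given $\mathcal G_m$, the ordering of $F_{a_j,m}$ is still uniform among its increasing orderings. Put $W_m=W_{F_{a_j,m}}(\hat v_m)$ if $\hat v_m$ is a childless vertex of this forest, and $W_m=0$ otherwise. Lemma 2(a) gives

$$\mathbb P\{m\text{ is a hit}\mid\mathcal G_m\}=\frac{W_m}{m-a_j}.$$

*Step 3: an exponential moment.* Let $z\ge1$. Set $X_m=z\min(1,w_j/W_m)$ if $m$ is an active hit in block $j$, and $X_m=1$ otherwise. Then $X_m$ is $\mathcal G_{m-1}$-measurable. For active $m$ in block $j$,

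$$\mathbb E[X_m\mid\mathcal G_m]=1+\frac{z\min(W_m,w_j)-W_m}{m-a_j}\le1+\frac{(z-1)w_j}{m-a_j}.$$

Since $\sum_{2a_j<m\le b_j}1/(m-a_j)\le\log(b_j/a_j)$, successive conditioning yields

$$\mathbb E\Big[\prod_mX_m\,\Big|\,\mathcal G_n\Big]\le e^{(z-1)\Lambda}.$$

Lemma 2(b), applied to the true ordering of each block, shows that $z^H\le\Phi\prod_mX_m$. As $\Phi$ is $\mathcal G_n$-measurable,

$$\mathbb E\,z^H\le2e^{(z-1)\Lambda}\qquad\text{for all }z\ge1 .$$

For $\Delta$ and $n$ large we have $k'>\Lambda$. Markov's inequality with $z=k'/\Lambda$ then gives

$$\mathbb P\{H\ge k'\}\le2\exp\big(-\Lambda h(k'/\Lambda)\big).$$

It remains to sum over the $\Delta$ offsets. Along any subsequence on which $k/\kappa_n$ converges in $(1,\infty]$, the ratio $\Lambda h(k'/\Lambda)/(\kappa_nh(k/\kappa_n))$ has a limit that does not depend on the offset. This limit tends to $1$ as $\Delta\to\infty$, which proves the theorem. ∎

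### 2.2 An auxiliary procedure with known root

We now construct long chronologies, assuming for the moment that $\rho$ is known. Given $(T,\rho)$, let $(E_u)_{u\in T}$ be independent exponential variables of mean $1$, and put

$$t(v)=\sum_{u\preceq v}\frac{E_u}{s(u)},\qquad\mu(v)=\sum_{u\preceq v}\frac1{s(u)}.$$

**Lemma 4.** *Given $(T,\rho)$, the ordering of the vertices by increasing $t(v)$ has the same law as $\sigma$.*

*Proof.* Regard $t(v)$ as the time at which $v$ appears. Once its parent is present, $v$ appears at rate $s(v)$. When $i$ vertices are present, the rates of the vertices that can appear next sum to $n-i$. By lack of memory, every increasing ordering has probability $\prod_us(u)/n!$. The ordering is therefore uniform, as in (F1). ∎

Fix $\epsilon\in(0,1/100]$ and let $\eta=\epsilon^2$. Let $J$ be the set of integers $j$ with $\epsilon\log n\le j\epsilon\le(1-\epsilon)\log n$. For $j\in J$, set

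$$S_j=ne^{-j\epsilon},\qquad L_j=\Big\lfloor\frac{(1-\epsilon)j\epsilon}{\log\log n}\Big\rfloor .$$

Thus $n^\epsilon\le S_j\le n^{1-\epsilon}$, and every $L_j$ is of order $\log n/\log\log n$.

A *$j$-stem* is a path $u_0,u_1,\dots,u_{L_j}$ in which each vertex is the parent of the next, and

$$e^{-\eta}S_j\le s(u_i)\le S_j\qquad\text{for all }i.$$

Its *delay* is $S_j\mu(u_0)$. Since $\eta<\epsilon$, stems with different indices $j$ are disjoint.

**Lemma 5.** *With probability $1-o(1)$, for every $j\in J$ there are at least $n^{\eta/3}$ vertex-disjoint $j$-stems of delay at most $\sqrt{\log n}$.*

The proof is given in Appendix A.4.

Fix a second parameter $x>0$, and let

$$\ell_j=\Big\lfloor\frac{L_j}{1+x\epsilon}\Big\rfloor,\qquad k_j=\lfloor x\epsilon\ell_j\rfloor,\qquad\lambda_j=(\epsilon-6\eta)\ell_j .$$

The *tip* of a $j$-stem is the list $(u_{\ell_j+1},\dots,u_{\ell_j+k_j})$. The auxiliary procedure takes one $j$-stem for each $j\in J$ and concatenates the tips in increasing order of $j$. Summing over $J$ gives

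$$\sum_jk_j=(xq+o(1))\kappa_n,\qquad\sum_j\lambda_j=((1-6\epsilon)q+o(1))\kappa_n,\tag{1}$$

where $q=(1-\epsilon)(1-2\epsilon)/(1+x\epsilon)$.

**Lemma 6.** *Condition on $(T,\rho)$. For each $j\in J$, fix a $j$-stem of delay at most $2\sqrt{\log n}$. For large $n$, the concatenation of the tips is correct with conditional probability at least*

$$\big(1-e^{-c_1\log n/\log\log n}\big)\prod_{j\in J}\mathbb P\{\mathrm{Poi}(\lambda_j)\ge k_j\}.$$

*Proof.* We use Lemma 4. For the chosen $j$-stem $u_0,\dots,u_{L_j}$, define the events

$$A_j=\{S_jt(u_0)\le\eta\ell_j\},\qquad B_j=\Big\{e^{-\eta}\ell_j\le\sum_{i=1}^{\ell_j}E_{u_i}\le e^{\eta}\ell_j\Big\},$$

$$D_j=\Big\{\sum_{i=\ell_j+1}^{\ell_j+k_j}E_{u_i}\le\lambda_j\Big\}.$$

On $A_j\cap B_j\cap D_j$, every vertex $v$ of the tip satisfies

$$e^{-\eta}\le\frac{S_jt(v)}{\ell_j}\le\eta+e^{2\eta}+e^\eta(\epsilon-6\eta)\le1+\epsilon-\eta<e^{\epsilon-\eta}.$$

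We have $S_{j+1}=e^{-\epsilon}S_j$ and $\ell_{j+1}\ge\ell_j$. So if these events hold for all $j$, the tips occupy disjoint, successive intervals of time. Each tip is itself in the right order, so the whole list is correct.

Let $D=\bigcap_jD_j$. The events $D_j$ are independent, and $\mathbb P(D_j)=\mathbb P\{\mathrm{Poi}(\lambda_j)\ge k_j\}$. The event $B_j$ involves no vertex of any tip, so it is independent of $D$. Chernoff's bound gives $\mathbb P(B_j^c)\le2e^{-c_2\ell_j}$.

The event $A_j^c$ is increasing in the variables $E_u$, and $D$ is decreasing. By Harris's inequality [10], such events are negatively correlated, so $\mathbb P(A_j^c\mid D)\le\mathbb P(A_j^c)$. For $u\preceq u_0$ we have $S_j/(2s(u))\le0.6$, and $(1-y)^{-1}\le e^{2y}$ on $[0,0.6]$. Hence

$$\mathbb E\,e^{S_jt(u_0)/2}=\prod_{u\preceq u_0}\Big(1-\frac{S_j}{2s(u)}\Big)^{-1}\le e^{S_j\mu(u_0)}\le e^{2\sqrt{\log n}}.$$

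Therefore $\mathbb P(A_j^c)\le\exp(2\sqrt{\log n}-\eta\ell_j/2)$. A union bound over the $O(\log n)$ indices, conditionally on $D$, completes the proof. ∎

The next lemma, proved in Appendix A.5, removes the need to know the root.

**Lemma 7.** *With probability $1-o(1)$, the rooted trees $(T,\rho)$ and $(T,c)$ have the same $j$-stems for all $j\in J$, and the two delays of each stem differ by at most $1$.*

### 2.3 Performance of the Jordan chronology in the URRT model

The *Jordan chronology* with parameters $(\epsilon,x)$ is computed as follows.

1. Root $T$ at the centroid $c$.
2. For each $j\in J$, choose a $j$-stem of $(T,c)$ of smallest delay.
3. Output the tips, in increasing order of $j$.

If some index has no stem, output the first $\sum_jk_j$ vertices of the Jordan ordering instead.

Subtree sizes in $(T,c)$ strictly decrease along the concatenated tips, and $\psi_T(v)=n-s_{(T,c)}(v)$ for $v\ne c$. The output is therefore a subsequence of the Jordan ordering. The centroid, the subtree sizes, the delays and the stems are found by a bounded number of depth-first searches, using $O(n)$ arithmetic operations.

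**Theorem 8.** *In the URRT model, the Jordan chronology has length $(xq+o(1))\kappa_n$. If $x<1-6\epsilon$, it is correct with probability $1-o(1)$. If $x>1$, it is correct with probability at least*

$$\exp\Big(-\Big((1-6\epsilon)\,q\,h\Big(\frac{x}{1-6\epsilon}\Big)+o(1)\Big)\kappa_n\Big).$$

*Proof.* The length is given by (1). The events in Lemmas 5 and 7 are determined by $(T,\rho)$. On their intersection, the chosen stems are stems of $(T,\rho)$ of delay at most $\sqrt{\log n}+2$. So Lemma 6 applies.

Uniformly in $j$, we have $k_j/\lambda_j\to x/(1-6\epsilon)$. If this limit is less than $1$, Chernoff's bound shows that the product in Lemma 6 is at least $1-e^{-c_3\log n/\log\log n}$. If $x>1$, Stirling's formula gives

$$\mathbb P\{\mathrm{Poi}(\lambda_j)\ge k_j\}\ge\exp\big(-\lambda_jh(k_j/\lambda_j)-O(\log\log n)\big).$$

Multiplying over $j$ and using (1) proves the claim. ∎

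**Corollary 9.** *Consider the URRT model and let $\delta>0$. If $k\le(1-\delta)\kappa_n$, then $p_n^*(k)\to1$. Uniformly over $(1+\delta)\kappa_n\le k\le n$,*

$$\log p_n^*(k)\sim-\kappa_nh(k/\kappa_n)\sim\log\mathbb P\{\mathrm{Poi}(\kappa_n)\ge k\}.$$

*Proof.* For the first claim, apply Theorem 8 with $x=1-7\epsilon$ and $\epsilon$ small.

The last equivalence is the standard Poisson tail estimate. By Theorem 1, it remains to bound $p_n^*(k)$ from below. We may assume that $k/\kappa_n\to x_0\in(1,\infty]$.

Suppose $x_0<\infty$. Take $x>x_0$, and $\epsilon$ so small that $xq>x_0$. Apply Theorem 8 and truncate the list to length $k$. Letting $\epsilon\to0$ and then $x\downarrow x_0$ gives the bound.

Suppose $x_0=\infty$, so that $\kappa_nh(k/\kappa_n)\sim k\log(k/\kappa_n)$. If $k\ge e^{\sqrt{\log n}}$, then $\log k\sim\log(k/\kappa_n)$. A random list, which is correct with probability $1/k!$, then suffices.

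If $k<e^{\sqrt{\log n}}$, take $x=1/2$, $\epsilon=1/100$ and $Q=\lceil3k/\kappa_n\rceil$. By Lemmas 5 and 7, with probability $1-o(1)$ we can select in $(T,c)$, for every $j$, a family of $Q$ disjoint $j$-stems of delay at most $\sqrt{\log n}+1$. Their tips form $Q$ disjoint lists, each of length at least $\kappa_n/3$.

As in the proof of Theorem 8, each list is incorrect with conditional probability at most $e^{-c_4\log n/\log\log n}$. Since $Q\le e^{\sqrt{\log n}}$, all are correct with probability $1-o(1)$. Truncate the lists to total length $k$, and output a uniformly random interleaving. There are at most $Q^k$ interleavings, so $p_n^*(k)\ge(1-o(1))Q^{-k}$. Finally, $\log Q\sim\log(k/\kappa_n)$. ∎

## 3 Preferential attachment trees

We now fix any $\gamma\in(0,1)$. At time $m\ge2$ the total weight is $m-2\gamma$. Apart from the factor $1/n!$ for the labels, each recursive ordering of $T$ arises with probability

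$$\frac{\prod_{v\in T}\prod_{d=1}^{\deg(v)-1}(1+\gamma(d-2))}{\prod_{m=2}^{n-1}(m-2\gamma)}.$$

This expression does not depend on the ordering, which proves (F1).

### 3.1 A lower bound for the probability of error

**Theorem 10.** *The bound of Theorem 1 holds for every fixed $\gamma\in(0,1)$.*

*Proof.* The proof of Theorem 1 uses the model only through (F1) and Lemma 3. That lemma is proved for all $\gamma\in[0,1)$ in Appendix A.3. ∎

### 3.2 Performance of the Jordan chronology in the PA model

The procedure needs no modification. In particular, it does not require knowledge of $\gamma$.

**Theorem 11.** *The conclusions of Theorem 8 hold for every fixed $\gamma\in(0,1)$.*

*Proof.* Lemmas 4 and 6 use the model only through (F1). Lemmas 5 and 7 are proved for all $\gamma\in[0,1)$ in Appendices A.4 and A.5. The proof of Theorem 8 therefore applies unchanged. ∎

The proof of Corollary 9 now gives the following.

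**Corollary 12.** *Fix $\gamma\in(0,1)$ and $\delta>0$. If $k\le(1-\delta)\kappa_n$, then $p_n^*(k)\to1$. Uniformly over $(1+\delta)\kappa_n\le k\le n$, we have $\log p_n^*(k)\sim-\kappa_nh(k/\kappa_n)$.*

The proofs also show why the threshold does not depend on $\gamma$, although the height does. A path of length $L$ that is formed quickly has probability $e^{O(L)}/L!$, and the attachment rule affects only the factor $e^{O(L)}$.

## A Appendix

Throughout the appendix, $\gamma\in[0,1)$ is arbitrary. A vertex other than $\rho$ with $i$ children has weight $1-\gamma+\gamma i$. Each arrival increases the total weight of the subtree it joins by exactly $1$.

### A.1 A remark on tolerating errors

The threshold does not move if a vanishing fraction of the entries may be misplaced. More precisely, for every $\delta>0$ there is $\zeta>0$ with the following property. For any chronology of length $k\ge(1+\delta)\kappa_n$, with probability $1-o(1)$, no deletion of $\lfloor\zeta k\rfloor$ entries makes it correct.

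To see this, take $\zeta$ so small that $(1-\zeta)(1+\delta)\ge1+\delta/2$. Deleting a fixed set of positions gives another chronology. Since $h(x)/x$ increases on $(1,\infty)$, Theorems 1 and 10 show that it is correct with probability at most $e^{-c_5k}$, where $c_5$ depends only on $\delta$. For small $\zeta$ there are at most $e^{c_5k/2}$ sets of positions, and a union bound applies.

### A.2 A remark on the youngest vertex

**Proposition 13.** *The largest probability with which a procedure can name $\tau(n)$ is asymptotic to $\log n/(n\log\log n)$.*

*Proof.* Fix $R>1$. Let $a=\lceil n/R\rceil$ and $w=\lceil(1+1/R)\log n/\log\log n\rceil$. Reveal the vertex set of $F=F_{a,n}$. By both parts of Lemma 2, any guess is right with conditional probability at most $w\Phi_w(F)/(n-a)$. Lemma 3 gives $\mathbb E\Phi_w(F)\to1$. Letting $R\to\infty$ proves the upper bound.

For the lower bound, let $L=\lfloor(1-\epsilon)\log n/\log\log n\rfloor$. Use the set $U$ and the variables $Y_v$ of Appendix A.4, with $m=\lfloor n/2\rfloor$. With high probability, $\sum_vY_v\sim m$, and $n^{1-o(1)}$ vertices of $U$ have $Y_v\in[L,L+1]$. Given these variables, each such vertex has $s(v)=L$ with probability $n^{-o(1)}$. The bounded differences inequality, applied to the $n-m$ multinomial draws, shows that with high probability $n^{1-o(1)}$ of them do.

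Their subtrees are independent. By (4) below, each is a path descending from $v$ with probability at least $n^{-1+\epsilon-o(1)}$. So, with high probability, some subtree is such a path on $L$ vertices. By Appendix A.5, with high probability these subtrees are the same in $(T,c)$ and $(T,\rho)$. Output the childless end $y$ of one of them. Then $W_{(T,\rho)}(y)\ge L$, so by Lemma 2(a) it is the youngest vertex with conditional probability at least $L/n$. ∎

### A.3 Proof of Lemma 3

Put $N=b-a$ and $\alpha=a-2\gamma$. If $F_{a,m}$ has $i$ components, the first $a$ vertices have total weight $\alpha+\gamma i$ at time $m$. The weights of the other vertices are determined by $F_{a,m}$. So the forest, labelled by ranks, evolves as a Markov chain independent of the tree at time $a$. This proves the independence claim.

*Step 1: the law of the forest.* Let $\mathrm{ch}(u)$ be the number of children of $u$, and define

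$$g(i)=\prod_{l=0}^{i-1}(1-\gamma+\gamma l),\qquad\nu(f)=\prod_{u\in f}\frac{g(\mathrm{ch}(u))}{s_f(u)},\qquad\alpha^{(N)}=\prod_{l=0}^{N-1}(\alpha+l).$$

Label $F=F_{a,b}$ uniformly at random by $\{1,\dots,N\}$. Let $f$ be a rooted forest on this set, with $p$ components. Multiplying the transition probabilities and using (F2) gives

$$\mathbb P\{F=f\}=\frac{\prod_{i=0}^{p-1}(\alpha+\gamma i)}{\alpha^{(N)}}\,\nu(f).\tag{2}$$

Let $C_1,\dots,C_l$ be rooted trees on disjoint sets of labels, of total size $M$. Sum (2) over the forests that have them as components. Bound the last $l$ factors $\alpha+\gamma i$ by $b$, and use that (2) sums to $1$ for forests on $N-M$ labels. This gives

$$\mathbb P\{C_1,\dots,C_l\text{ are components of }F\}\le b^l\,\frac{\alpha^{(N-M)}}{\alpha^{(N)}}\prod_i\nu(C_i).$$

The label sets can be chosen in $N!/((N-M)!\prod_i|C_i|!)$ ways. Since $\alpha-1\ge a/4$ and $N\le Ra$,

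$$\frac{N!}{(N-M)!}\,\frac{\alpha^{(N-M)}}{\alpha^{(N)}}=\prod_{i=N-M+1}^N\frac{i}{\alpha-1+i}\le\theta^M,\qquad\theta=\frac{4R}{4R+1}.$$

Now expand $\Phi_w(F)=\prod_C\big(1+(\Phi_w(C)-1)\big)$ as a sum over sets of tall components. We obtain

$$\mathbb E\Phi_w(F)\le\sum_{l\ge0}\frac{(b\Sigma_w)^l}{l!}=e^{b\Sigma_w},\qquad\Sigma_w=\sum_{C\text{ tall}}\omega(C),\tag{3}$$

where

$$\omega(C)=\frac{\theta^{|C|}}{|C|!}\prod_{u\in C}\frac{g(\mathrm{ch}(u))}{\min(s_C(u),w)}.$$

Here and below, $C$ ranges over rooted trees with label set $\{1,\dots,|C|\}$.

*Step 2: the sum over all trees.* We show that $G=\sum_C\omega(C)$ is bounded for large $w$. Let

$$\varphi(y)=\sum_{i\ge0}\frac{g(i)y^i}{i!}=(1-\gamma y)^{-(1-\gamma)/\gamma},\qquad G_0(\theta)=\sum_C\frac{\theta^{|C|}\nu(C)}{|C|!}.$$

Decomposing a tree at its root gives $G_0'=\varphi(G_0)$ with $G_0(0)=0$, the usual equation for increasing trees [3]. Thus $G_0(\theta)=(1-(1-\theta)^\gamma)/\gamma$. For $\gamma=0$, read $\varphi(y)=e^y$, $G_0(\theta)=-\log(1-\theta)$ and $1/\gamma=\infty$. In all cases we may fix $y$ with $G_0(\theta)<y<1/\gamma$.

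Let $G_{\le M}$ be the sum of $\omega(C)$ over trees of size at most $M$. Trees of size at most $w$ contribute at most $G_0(\theta)$. In a larger tree, the denominator at the root is $w$. Therefore

$$G_{\le M+1}\le G_0(\theta)+\frac{\theta}{w}\varphi(G_{\le M}).$$

By induction on $M$, we have $G\le y$ as soon as $w\ge\varphi(y)/(y-G_0(\theta))$.

*Step 3: the sum over tall trees.* In a tall tree, mark a vertex at distance $w$ from the root. Its $i$-th strict ancestor $u$ satisfies $\min(s_C(u),w)\ge i$, for $1\le i\le w$.

Decompose the tree along the path to the marked vertex. The subtree of the marked vertex contributes $G$. The $i$-th ancestor, together with its other subtrees, contributes at most

$$\frac{\theta}{i}\sum_{l\ge1}\frac{g(l)G^{l-1}}{(l-1)!}=\frac{\theta\varphi'(G)}{i}.$$

Hence $\Sigma_w\le y\,\varphi'(y)^w/w!$. Together with (3), this proves the lemma. ∎

### A.4 Proof of Lemma 5

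Fix $j\in J$, and write $S=S_j$, $L=L_j$ and $m=\lfloor n/S\rfloor$. Both $S$ and $m$ are at least $n^\epsilon/2$. Each step below fails with probability $O(n^{-\epsilon/2})$, uniformly in $j$. This allows a union bound over $J$.

*Step 1: many childless vertices.* Let $U$ be the set of vertices that are present and childless at time $m$. The number of childless vertices never decreases. It increases whenever the new vertex joins a vertex that already has a child. While this number is below $m/10$, each of the last $\lfloor m/2\rfloor$ steps up to time $m$ increases it with probability at least $3/4$. By Hoeffding's inequality, we may assume $|U|\ge m/10$.

*Step 2: subtrees of the right size.* Delete from $T$ the edges present at time $m$. One component remains for each of the first $m$ vertices. For $v\in U$, this component is the subtree of $v$.

Given the tree at time $m$, the weights of the components evolve as a Pólya urn. The numbers of vertices they gain are therefore multinomial, with $n-m$ draws and probabilities $Y_v/\sum_uY_u$. Here the $Y_v$ are independent Gamma variables, whose shape parameters are the weights at time $m$.

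By Chebyshev's inequality, we may assume $\sum_uY_u=m+O(m^{3/4})$. For $v\in U$ the shape parameter is $1-\gamma$. So we may also assume that at least $c_6m$ vertices of $U$ have $Y_v\in[e^{-\eta/3},e^{-\eta/6}]$. For each of them, $s(v)-1$ is conditionally binomial with mean $(1+o(1))SY_v$. By Chernoff's bound, we may assume that all of them satisfy

$$e^{-\eta/2}S\le s(v)\le S .$$

*Step 3: small delays.* The subtrees of the vertices of $U$ are disjoint, so

$$\sum_{v\in U}s(v)\mu(v)=\sum_{u:\,\sigma(u)\le m}\frac1{s(u)}\sum_{v\in U:\,u\preceq v}s(v)\le m .$$

Thus at most $2m/\sqrt{\log n}$ of the vertices from Step 2 have $S\mu(v)>\sqrt{\log n}$.

Let $U'$ be the set of $v\in U$ with $e^{-\eta/2}S\le s(v)\le S$ and $S\mu(v)\le\sqrt{\log n}$. We may assume $|U'|\ge c_6m/2$. This set is determined by the tree at time $m$ and the final sizes of the components.

*Step 4: stems.* Condition on the tree at time $m$ and on those sizes. The subtrees of the vertices of $U'$ are then independent, and each grows by the attachment rule.

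Let $v\in U'$. When its subtree has $l$ vertices, its total weight is $l-\gamma$. So the first $L$ strict descendants of $v$ form a path $v=u_0,u_1,\dots,u_L$ with probability

$$\prod_{l=1}^L\frac{1-\gamma}{l-\gamma}\ge\frac{(1-\gamma)^L}{L!}.\tag{4}$$

Given this event, $s(u_L)-1$ is binomial with $s(v)-L-1$ trials and a random parameter $Z\sim\mathrm{Beta}(1-\gamma,L)$. For $L\ge2$, the density of $Z$ at $z$ is at least $(1-z)^{L-1}/\Gamma(1-\gamma)$. Hence

$$\mathbb P\{Z\ge e^{-\eta/4}\}\ge\frac{(1-e^{-\eta/4})^L}{L\,\Gamma(1-\gamma)}.$$

Given $Z\ge e^{-\eta/4}$, for large $n$ we have $s(u_L)\ge e^{-\eta/2}s(v)\ge e^{-\eta}S$ with probability at least $1/2$. In that case the path is a $j$-stem.

Since $L\log L\le(1-\epsilon)\log(n/S)$, each $v\in U'$ independently starts a $j$-stem with probability at least

$$c_7^L/L!\ge m^{-1+\epsilon-o(1)}.$$

Chernoff's bound gives at least $m^{\epsilon/2}\ge n^{\eta/3}$ such stems. They lie in disjoint subtrees and have delay at most $\sqrt{\log n}$. ∎

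### A.5 Proof of Lemma 7

Let $\Pi$ be the set of vertices on the path from $\rho$ to $c$. A vertex outside $\Pi$ has the same parent and the same subtree under both rootings.

Every $u\in\Pi$ satisfies $s(u)\ge s(c)\ge n/2$. Hence $|\Pi|\le(2/n)\sum_vs(v)$. For $i\ge2$, the share of the total weight held by the subtree of $\tau(i)$ is a martingale, so

$$\mathbb E\,s(\tau(i))=\gamma+\frac{(1-\gamma)(n-2\gamma)}{i-2\gamma}=O(n/i).$$

Thus $\mathbb E|\Pi|=O(\log n)$, and $|\Pi|\le\log^2n$ with probability $1-o(1)$.

By the limit theorem for Pólya urns, $s(\tau(2))/n$ converges in law to a $\mathrm{Beta}(1-\gamma,1-\gamma)$ variable. Every component of $T-\rho$ has at most $\max\big(s(\tau(2)),\,n-s(\tau(2))\big)$ vertices. So, with probability $1-o(1)$, every $u\in\Pi$ satisfies

$$s_{(T,c)}(u)\ge s_{(T,c)}(\rho)\ge n/\log n .$$

Suppose that both events hold. Since $S_j\le n^{1-\epsilon}$, no stem meets $\Pi$ under either rooting. The stems are therefore the same. The two values of $\mu(u_0)$ differ only through terms indexed by $\Pi$, and under either rooting these terms sum to at most $(\log^3n)/n$. The delays thus differ by at most $n^{-\epsilon}\log^3n$, which is at most $1$ for large $n$. ∎
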